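\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\p}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\artanh}{artanh}

\title{Asymmetric error control without expert knowledge of the label noise:\\ optimal Neyman-Pearson classification from unvetted annotators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Label noise makes Neyman-Pearson (NP) classifiers conservative. Existing remedies recover the lost power through expert bounds on the corruption levels, clean labels, or a model for the class distributions. We show that it suffices to record who produced each label. Suppose that $J$ annotators each supply $k$ observations labeled $0$, and that no item is labeled twice. We construct two umbrella algorithms that control the true type I error in finite samples without knowledge of any annotator's quality. One tolerates a class of feature-dependent noise. The other computes a data-driven under-estimate of the corruption. We also determine how much power any valid procedure can recover under class-conditional noise. For odd $k$ and every population of annotators, the limit as $J\to\infty$ is given exactly by the smallest node of a Gauss quadrature. If an unknown fraction $w$ of the annotators is clean, we find the minimax excess type II error for each pair of class distributions. For $\log(1/w)\le k\le\log J$ it is of order $\log^2(1/w)/k^2$. For separable classes, level $0.05$ and $w=1/2$, four observations per annotator are necessary and sufficient for full power.
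\end{abstract}

\section{Introduction}

In disease diagnosis and similar applications, one kind of classification error is much more costly than the other, and the recorded labels are often wrong. The Neyman-Pearson (NP) paradigm \citep{cannon,scott} addresses the first problem. It minimizes the type II error while keeping the type I error below a level $\alpha$. With clean labels, the umbrella algorithm of \citet{tong} enforces this constraint with probability $1-\delta$ for any scoring method.

\citet{yao} brought label noise into this paradigm. They showed that ignoring class-conditional noise is safe for a reasonable score but wastes power, and they corrected the threshold using \emph{under-estimates} of the corruption levels supplied by domain experts. In their experiments, existing estimators could not replace the experts. They left two questions open: can under-estimates be obtained from data, and can the noise be allowed to depend on the features?

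Later work relies on other kinds of knowledge. \citet{sesia} calibrate prediction sets with a noise model that is known or fitted to clean data. \citet{bashari} buy true labels for suspicious observations. \citet{zhang} estimate the noise under an exponential tilting model and obtain asymptotic guarantees. The usual nonparametric condition, irreducibility \citep{blanchard16}, identifies the corruption levels. However, it yields distribution-free confidence bounds only from above \citep{blanchard10}, which is the wrong side for type I error control.

In this paper we use information that many datasets already contain: the identity of the annotator, physician or hospital behind each label. Under class-conditional noise, every corrupted distribution lies on the segment joining the two true class distributions. Irreducibility bounds this segment from the outside, whereas type I error control needs a bound from the inside. Each annotator is a point inside the segment, so variation among annotators gives exactly such a bound. The difficulty is that an annotator may supply far too few labels to be assessed individually.

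Our results are as follows. First, we give two algorithms whose type I error exceeds $\alpha$ with probability at most $\delta$, with no remainder terms (Theorem~\ref{thm:valid}). Algorithm~1 allows feature-dependent noise that is conservative. Algorithm~2 returns a data-driven under-estimate for an arbitrary score. Second, for odd $k$ and every population of annotators, we find the best type II error that a valid procedure can reach, and Algorithm~1 reaches it (Theorem~\ref{thm:exact}). The case $k=1$ shows that nothing can be gained once the identities are discarded. Third, if a fraction $w\le1/2$ of the annotators is clean, the minimax excess type II error is of order
\[
\min\Big\{1,\frac{\log^2(1/w)}{L^2}\Big\}\;\omega\Big(\frac kL\Big),\qquad L=\min\{k,\log J\},
\]
where $\omega(n)$ is the smallest contamination of class $0$ by class $1$ that is detectable from $n$ observations (Theorem~\ref{thm:rate}). The upper and lower bounds match for each pair of class distributions with positive oracle type II error. The upper bound asks for an accurate score and for $J$ to exceed a power of $k$. The algorithm knows neither the pair nor $w$.

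Annotator-specific noise goes back to \citet{dawid}. \citet{khetan} learn from singly labeled items, and \citet{ibrahim} use near-perfect annotators for identification. Neither gives error control that is free of assumptions on annotator quality. Technically, the closest work is \citet{carpentier}. They estimate the smallest of $J$ Gaussian means, shared by a fraction $w$ of them, at the rate $\log^2(1/w)/\log^{3/2}J$. We borrow their use of Chebyshev polynomials and moment matching, which also appears in support size estimation \citep{wu} and in learning binomial mixtures \citep{tian,vinayak}. Our formula reproduces the form of their rate for regular pairs and large $k$. Moment matrices are a classical tool for mixtures \citep{lindsay} and for bounding the support of a measure \citep{lasserre}. The new technical step is a blocking argument that carries these tools, without loss in rate, to arbitrary and unknown class distributions.

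Section~\ref{sec:model} sets up the model, and Section~\ref{sec:method} describes the algorithms. Section~\ref{sec:theory} states the results, which Section~\ref{sec:num} illustrates. Section~\ref{sec:disc} discusses limitations. The proofs are in the Appendix.

\section{Notation and Corruption Model}\label{sec:model}

Let $P_0$ and $P_1$ be the feature distributions of the true classes. Write $Pf=\int f\,dP$, let $P^b$ be the $b$-fold product of $P$, and put $\Delta=\TV(P_0,P_1)$. A possibly randomized classifier $\phi:\mathcal X\to[0,1]$ has type I error $R_0(\phi)=P_0\phi$ and type II error $R_1(\phi)=1-P_1\phi$. Fix $\alpha\in(0,1/2]$ and $\delta\in(0,1)$. The requirement is
\begin{equation}\label{eq:goal}
\p\big(R_0(\hat\phi)>\alpha\big)\le\delta .
\end{equation}
For $\theta,a\in[0,1]$ define
\[
Q_\theta=(1-\theta)P_0+\theta P_1,\qquad \beta_\theta(a)=\inf\{R_1(\phi):Q_\theta\phi\le a\},\qquad \beta=\beta_0 .
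\]
Thus $\beta(\alpha)$ is the type II error of the NP oracle. The value $\beta_\theta(\alpha)$ is the best type II error when a contamination $\theta$ is left uncorrected.

A scoring function $\hat T$ is trained by any method on separate data, and we condition on it. Let $F_0$ and $F_1$ be its distribution functions under $P_0$ and $P_1$, and let $t_a=\inf\{t:F_0(t)\ge1-a\}$.

There are $J\ge3$ independent annotators. The items that annotator $j$ labels $0$ have an unknown feature distribution $\tilde P^{(j)}$. We observe a \emph{batch} of $k$ independent draws from it. The $\tilde P^{(j)}$ may be fixed or random, and $\Pi$ denotes the law of $\tilde P^{(j)}$ for a uniformly chosen $j$. We consider two corruption models.

\begin{assumption}[class-conditional noise]\label{as:ccn}
For each $j$, $\tilde P^{(j)}=Q_{\theta_j}$ for some $\theta_j\in[0,1]$. Let $G$ be the law of $\theta$ under $\Pi$. Independently of the batches, we observe pooled i.i.d.\ samples of size $J$ from each of
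\[
\tilde P_0=m_0P_0+(1-m_0)P_1\quad\text{and}\quad \tilde P_1=m_1P_0+(1-m_1)P_1,
\]
where $1-m_0=\int\theta\,dG$ and $\gamma:=m_0-m_1>0$. None of these quantities is known.
\end{assumption}

The pooled data follow the model of \citet{yao}. Their correction depends on the corruption levels only through
\[
M=(1-m_0)/(m_0-m_1),
\]
and the role of their experts is to provide a number $M^\#\le M$.

\begin{assumption}[conservative noise]\label{as:cons}
For each $j$, $\tilde P^{(j)}(\hat T>t)\ge\alpha$ whenever $P_0(\hat T>t)>\alpha$.
\end{assumption}

\begin{example}\label{ex:cons}
Let $\tilde P^{(j)}=(1-\theta_j)P_0+\theta_jN_j$, where $N_j$ describes the class $1$ items that annotator $j$ mislabels. These may be selected according to their features, in a different way by each annotator. Assumption~\ref{as:cons} holds if scores are stochastically larger under $N_j$ than under $P_0$. It also follows from Assumption~\ref{as:ccn} if the score is no worse than guessing, meaning that $P_1(\hat T>t)\ge\alpha$ whenever $P_0(\hat T>t)>\alpha$.
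\end{example}

An annotator is \emph{clean} if $\tilde P^{(j)}=P_0$. Neither assumption requires clean annotators to exist.

\section{Methodology}\label{sec:method}

Both algorithms rest on a test that can establish that a good annotator exists without finding one. Put
\[
\eta_n=2\sqrt{\log(2J/\delta)/n},\qquad \eta=\eta_J .
\]

\subsection{A moment test}

Let $1\le d\le\min\{k,J\}$, and cut each batch into $d$ disjoint blocks of size $b=\lfloor k/d\rfloor$. A \emph{block statistic} is a function $\psi$ of $b$ scores with values in $[0,1]$. Let $\psi_{ji}$ be its value on block $i$ of annotator $j$, and let $x(\tilde P)$ be its mean on a block drawn from $\tilde P$. For $0\le s\le d$, the moment $\mu_s=\int x^s\,d\Pi$ has the unbiased estimator
\[
\hat\mu_s=\frac1J\sum_{j=1}^J\binom ds^{-1}\sum_{I\subset\{1,\dots,d\},\,|I|=s}\ \prod_{i\in I}\psi_{ji}.
\]
Write $d=2r-1+\sigma$ with $\sigma\in\{0,1\}$, and set
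\[
\hat W=\big(2\hat\mu_{\sigma+i+l+1}-\hat\mu_{\sigma+i+l}\big)_{0\le i,l<r},\qquad \bar\psi_j=\frac1d\sum_{i=1}^d\psi_{ji}.
\]
We say that $\psi$ \emph{passes} if
\begin{equation}\label{eq:pass}
\lambda_{\max}(\hat W)\ge4d\eta\qquad\text{or}\qquad\max_j\bar\psi_j>\tfrac12+\eta_d .
\end{equation}
Passing is evidence that $\Pi(x>1/2)>0$. The first rule is the important one. The second covers the case of long batches and very rare good annotators.

\subsection{Algorithm 1: an NP umbrella algorithm for conservative noise}

Choose $z_b>0$ so that $\min\{1,(z_b-S)_+\}$ has mean $1/2$ when $S\sim\mathrm{Bin}(b,\alpha)$.
\begin{enumerate}
\item For each $d$ and each threshold $t$, let $\psi_{d,t}=\min\{1,(z_b-S_t)_+\}$, where $S_t$ is the number of scores in the block that exceed $t$.
\item Let $\hat t=\inf\{t:\psi_{d,t}\text{ passes for some }d\}$, with $\inf\emptyset=\infty$.
\item Output $\hat\phi=\1\{\hat T>\hat t\}$.
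\end{enumerate}
The statistics change only at the $Jk$ observed scores. The algorithm therefore solves polynomially many eigenvalue problems, and it has no tuning parameter.

\subsection{Algorithm 2: a data-driven under-estimate of the corruption}

Under Assumption~\ref{as:ccn}, let $\tilde F_0$ and $\tilde F_1$ be the score distribution functions under $\tilde P_0$ and $\tilde P_1$. Put $\Gamma=\tilde F_0-\tilde F_1=\gamma(F_0-F_1)$ and $A_u=\tilde F_0+u\Gamma$. Then
\begin{equation}\label{eq:line}
Q_\theta(\hat T\le t)=A_{M-\theta/\gamma}(t),\qquad\text{and in particular }F_0=A_M .
\end{equation}
With hats denoting empirical versions from the pooled samples, let $\hat A_u^\pm=\hat{\tilde F}_0+u\hat\Gamma\pm(1+2|u|)\eta$.
\begin{enumerate}
\item If $\|\hat\Gamma\|_\infty\le2\eta$, output $M^\#=0$ and $\hat\phi^\#\equiv0$. Otherwise let $V=1/(\|\hat\Gamma\|_\infty-2\eta)$ and $\mathcal U=\{iV/J:0\le i\le J\}$.
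\item For $u\in\mathcal U$, let $B_u$ be the smallest nondecreasing majorant of $\max\{\hat A_u^+,\hat A_{-V}^+\}$, truncated at $1$. We identify $B_u$ with the distribution on $[-\infty,\infty)$ that it defines. This distribution is supported on $-\infty$ and the pooled scores.
\item For each $d$ and $u,v\in\mathcal U$, let $\psi_{d,u,v}$ maximize $B_v^b\psi$ subject to $B_u^b\psi\le1/2$, among coordinatewise nonincreasing block statistics. This is a finite linear program. Its solution is extended to all scores by rounding each one down to a pooled score or to $-\infty$.
\item Let $M^\#$ be the largest $u$ for which some $\psi_{d,u,v}$ passes, or $0$ if there is none.
\item Output $M^\#$ and $\hat\phi^\#=\1\{\hat T>\hat t^\#\}$, where $\hat t^\#=\inf\{t:\min(\hat A^-_{M^\#}(t),\hat A^-_V(t))\ge1-\alpha\}$.
\end{enumerate}
Algorithm~1 looks for contamination only at the candidate threshold. Algorithm~2 looks wherever contamination is easiest to see, and transfers the conclusion through \eqref{eq:line}.

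\section{Theory}\label{sec:theory}

\subsection{Rationale behind the algorithms}

Call $\psi$ \emph{accurate} if $|\hat\mu_s-\mu_s|\le\eta$ for all $s\le d$ and $|\bar\psi_j-x(\tilde P^{(j)})|\le\eta_d$ for all $j$. With probability $1-\delta$, all the statistics used by an algorithm are accurate (Lemma~\ref{lem:conc}).

\begin{lemma}\label{lem:test}
Let $\psi$ be accurate.
\begin{enumerate}
\item[(a)] If $x\le1/2$ holds $\Pi$-almost surely and for each of the $J$ annotators, then $\psi$ does not pass.
\item[(b)] $\psi$ passes if $\int(2x-1)x^\sigma q(x)^2\,d\Pi\ge7d\eta\|q\|^2$ for some nonzero polynomial $q$ of degree less than $r$. Here $\|q\|$ is the Euclidean norm of the coefficients.
\item[(c)] $\psi$ passes if, for some $y\ge0$, $\Pi(2x\ge\cosh^2y)\ge w$ and $w\cosh^2(dy)\ge1+d\,10^d\eta$.
\end{enumerate}
\end{lemma}

Part (c) explains our rates. It detects an excess of $x$ over $1/2$ of order $\log^2(1/w)/d^2$, while the average $\bar\psi_j$ of one annotator resolves only $d^{-1/2}$. The factor $10^d$ limits $d$ to order $\log J$. Part (a) gives type I error control.

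\begin{theorem}\label{thm:valid}
The following hold for every score, every $k\ge1$ and every $J\ge3$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:cons}, Algorithm~1 satisfies \eqref{eq:goal}.
\item[(b)] Under Assumption~\ref{as:ccn}, Algorithm~2 satisfies $\p\big(M^\#\le M\text{ and }R_0(\hat\phi^\#)\le\alpha\big)\ge1-\delta$.
\end{enumerate}
\end{theorem}

Our lower bounds ask much less of a competitor. Given $(P_0,P_1)$, call a procedure \emph{valid} if it satisfies \eqref{eq:goal} in every model of Assumption~\ref{as:ccn} whose true classes are $(Q_\varepsilon,P_1)$ for some $\varepsilon\in[0,1)$. Such a procedure may use all the features and may be tailored to the pair. Algorithm~2 is valid. So is Algorithm~1 if the score is no worse than guessing, because that property passes from $(P_0,P_1)$ to $(Q_\varepsilon,P_1)$.

To compare with the NP oracle we use the following condition.

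\begin{assumption}\label{as:score}
$F_0$ and $F_1$ are continuous, and $\Delta>0$.
\end{assumption}

The quality of the score is measured by $\kappa=\sup_{0<a<1}\{F_1(t_a)-\beta(a)\}$, the gap between its ROC curve and the optimal one. Class-conditional noise does not change the ordering given by the likelihood ratio \citep{blanchard16}. It is therefore no obstacle to making $\kappa$ small.

\subsection{Theoretical properties of Algorithm 1}

Let $k=2r-1$. The $r$-point \emph{Gauss quadrature} of $G$ is the distribution $G_r$ on at most $r$ points of $[0,1]$ with the same moments as $G$ up to order $2r-1$. It equals $G$ if $G$ has at most $r$ support points. Otherwise its atoms are the zeros of the orthogonal polynomial of degree $r$ for $G$ \citep[Section~3.4]{szego}. Let $\theta_*$ be its smallest atom.

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{as:ccn} hold with $k=2r-1$ and with $\theta_1,\dots,\theta_J$ drawn independently from $G$.
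\begin{enumerate}
\item[(a)] For every $J$, every valid procedure has type II error at least $\beta_{\theta_*}(\alpha)$ with probability at least $1-\delta$.
\item[(b)] Under Assumption~\ref{as:score}, with probability at least $1-\delta$, Algorithm~1 satisfies
\[
R_1(\hat\phi)\le\beta_{\theta_*}(\alpha)+K(\eta+\kappa),
\]
where $K$ depends only on $G$, $k$, $\alpha$ and $\Delta$.
\end{enumerate}
\end{theorem}

Thus $\theta_*$ is exactly the contamination that the data cannot certify. For $k=1$ it equals $1-m_0$, so in the pooled model no valid procedure improves on the oracle that ignores the noise. If the annotators are of $r$ unknown types, one of which is clean, then $\theta_*=0$. In that case $2r-1$ observations per annotator give the clean oracle power, up to an error of order $\sqrt{\log J/J}+\kappa$.

For separable classes we obtain a sharp threshold, for both parities of $k$.

\begin{proposition}\label{prop:sep}
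Suppose that $F_0(t)=1$ and $F_1(t)=0$ for some $t$. For $w\in(0,1)$ let
\[
\lambda=\artanh\sqrt{1-w},\qquad k^*=\lambda/\artanh\sqrt\alpha .
\]
If $k>k^*$ and $\Pi(\{P_0\})\ge w$, then for all $J\ge J_0(k,w,\alpha,\delta)$ Algorithm~1 has type II error $0$ with probability at least $1-\delta$. If $k<k^*$, there is a model of Assumption~\ref{as:ccn} with $G(\{0\})=w$ in which, for all $J$, every valid procedure has type II error at least $1-\alpha/\tanh^2(\lambda/k)>0$ with probability at least $1-\delta$.
\end{proposition}

We now let $k$ and $J$ vary together. For $w\in(0,1]$ put
\[
L=\min\{k,\log J\},\qquad\Lambda=\log(8/w),\qquad\nu=\min\{1,\Lambda^2/L^2\}.
\]
The letters $c$ and $C$ denote positive universal constants.

\begin{assumption}\label{as:size}
$J\ge\max\{10^4,1/(w\delta)\}$.
\end{assumption}

The next result needs no corruption model. It says that Algorithm~1 competes with the best fraction $w$ of the annotators, whether or not they are clean.

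\begin{theorem}\label{thm:alg1}
Let Assumption~\ref{as:size} hold, and put $\varepsilon=C\nu\big(\sqrt{\alpha L/k}+L/k\big)$. If a threshold $t$ satisfies $\Pi\{\tilde P:\tilde P(\hat T>t)\le\alpha-\varepsilon\}\ge w$, then $\hat t\le t$ with probability at least $1-2\delta$. In particular, if $\Pi(\{P_0\})\ge w$ and Assumption~\ref{as:score} holds, then with the same probability $R_1(\hat\phi)\le\beta(\alpha)+\varepsilon/\alpha+\kappa$.
\end{theorem}

\subsection{Theoretical properties of Algorithm 2}

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For $n\ge1$ define the detection limit and the rate
\[
\omega(n)=\max\{\theta\in[0,1/2]:H^2(P_0,Q_\theta)\le1/n\},\qquad\rho=\nu\,\omega(k/L).
\]

\begin{theorem}\label{thm:rate}
Let $(P_0,P_1)$ be any pair of distinct distributions.
\begin{enumerate}
\item[(a)] Let Assumptions~\ref{as:ccn}, \ref{as:score} and \ref{as:size} hold, with $G(\{0\})\ge w$ and $\eta/\gamma+\kappa\le c\Delta/k^2$. With probability at least $1-2\delta$, Algorithm~2 satisfies
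\[
0\le\gamma(M-M^\#)\le\frac{C\rho}{\Delta}\qquad\text{and}\qquad R_1(\hat\phi^\#)-\beta(\alpha)\le\frac{C\rho}{\alpha\Delta}.
\]
\item[(b)] For all $k\ge1$, $J\ge3$ and $w\le1/2$, there is a model of Assumption~\ref{as:ccn} with $G(\{0\})=w$ and $\gamma\ge1/2$ in which every valid procedure $\check\phi$ satisfies
\[
R_1(\check\phi)-\beta(\alpha)\ge c\,\alpha\Delta\beta(\alpha)\,\rho
\]
with probability at least $1-\delta-1/J$. Likewise, suppose that $\check M$ is a $(1-\delta)$ lower confidence bound for $M$ in the models that define validity. Then $\gamma(M-\check M)\ge c\rho$ with probability at least $1-\delta-1/J$.
\end{enumerate}
\end{theorem}

For part (a) we use about $L$ blocks per batch. The key fact is that the total variation distance between a clean block and an $\varepsilon$-contaminated block is at least of order $\varepsilon/\omega(b)$, even when $\varepsilon$ is far below the detection limit (Lemma~\ref{lem:tv}). Step~3 of Algorithm~2 captures this weak signal, and Lemma~\ref{lem:test}(c) amplifies it. For part (b) we match about $L$ moments on the interval $[0,\omega(k/L)]$. Both models in that construction have at least a fraction $w$ of clean annotators. The rate therefore cannot be improved even by a procedure that is promised this fraction.

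\begin{example}
Fix a pair, and let $\Lambda\le L$. If $k\le\log J$, then $\rho=\Lambda^2/(2k^2)$, whatever the pair. For larger $k$, the rate depends on the tail of the likelihood ratio:
\begin{center}
\begin{tabular}{lll}
\hline
pair & order of $\omega(n)$ & order of $\rho$\\
\hline
$\chi^2(P_1\|P_0)<\infty$, e.g.\ a Gaussian shift & $n^{-1/2}$ & $\Lambda^2k^{-1/2}(\log J)^{-3/2}$\\
$P_1\ll P_0$, $P_0(dP_1/dP_0>y)\asymp y^{-p}$, $1<p<2$ & $n^{-1/p}$ & $\Lambda^2k^{-1/p}(\log J)^{1/p-2}$\\
$P_1\not\ll P_0$ & $n^{-1}$ & $\Lambda^2(k\log J)^{-1}$\\
\hline
\end{tabular}
\end{center}
Indeed, $H^2(P_0,Q_\theta)$ is of order $\theta^2$, $\theta^p$ and $\theta$ in the three cases. In the first case, Theorem~\ref{thm:alg1} matches the lower bound for all $k$, up to the score error $\kappa$. Conservative feature-dependent noise then costs nothing in rate.
\end{example}

\section{Numerical Illustration}\label{sec:num}

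The following values are evaluations of the limits as $J\to\infty$, not simulations. Take the setting of Example~2 in \citet{yao}: $P_0=\mathcal N(0,1)$, $P_1=\mathcal N(2,1)$, $m_0=0.85$ and $\alpha=0.05$. Let $G$ be uniform on $[0,0.3]$, so that no annotator is exactly clean. Theorem~\ref{thm:exact} gives:
\begin{center}
\begin{tabular}{lccccc}
\hline
$k$ & 1 & 3 & 5 & 9 & clean oracle\\
\hline
uncorrected contamination $\theta_*$ & .150 & .063 & .034 & .014 & 0\\
best valid type II error & .70 & .52 & .44 & .39 & .36\\
\hline
\end{tabular}
\end{center}
For separable classes with $\alpha=0.05$ and $w=1/2$, Proposition~\ref{prop:sep} gives $k^*\approx3.9$. Four observations per annotator therefore give full power, and three do not. By comparison, the original umbrella algorithm needs $59$ observations at $\delta=0.05$ to use a single annotator, even one known to be clean.

\section{Discussion}\label{sec:disc}

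Annotator identities can replace expert knowledge of the corruption levels, and we have determined how far they do so. The guarantees depend on the corruption model. An annotator who labels only the easiest class $0$ items as $0$ violates both Assumptions~\ref{as:ccn} and~\ref{as:cons}. Our methods would be more exposed to such an annotator than a pooled analysis is.

Several questions remain. Our constants are crude, and many annotators may be needed to approach the limits in Section~\ref{sec:num}. A sharper calibration of \eqref{eq:pass} would matter in practice, as would a faster Step~3 in Algorithm~2. Theorem~\ref{thm:rate}(a) needs $J/\log J$ to be at least of order $k^4$, which Theorem~\ref{thm:alg1} shows is unnecessary for regular pairs. Finally, Theorem~\ref{thm:exact} covers only odd $k$.

\appendix

\section{Extra Lemmas}

We use four elementary facts.
\begin{itemize}
\item[(F1)] Let $0\le a\le1/2$ and $Q(E)-P(E)=\TV(P,Q)$. The test $a(1+\1_E-P(E))$ has mean $a$ under $P$ and mean $a(1+\TV(P,Q))$ under $Q$.
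\item[(F2)] For $0\le a\le\alpha$, we have $\beta_\theta(a)\le\beta_\theta(\alpha)+(\alpha-a)/\alpha$. To see this, multiply a classifier by $a/\alpha$.
\item[(F3)] Suppose that distribution functions satisfy $F\le F'+\xi$ with $\xi\ge0$, and that $\psi$ is a nonincreasing block statistic. Then $F^b\psi\le F'^b\psi+b\xi$. To see this, change one coordinate at a time. In one variable, $\psi=\int_0^1\1\{\psi>s\}\,ds$, and each set $\{\psi>s\}$ is a lower interval.
\item[(F4)] The map $\theta\mapsto H^2(P_0,Q_\theta)$ is continuous, convex, nonnegative and at most $2\theta$. Hence $\omega(n)\ge1/(2n)$, and $\omega(sn)\le\omega(n)\le s\,\omega(sn)$ for $s\ge1$. In particular, $\rho\ge\nu L/(2k)\ge1/(2k^2)$.
\end{itemize}
The Chebyshev polynomials of the first and second kind are denoted by $\mathsf T_d$ and $\mathsf U_d$.

\begin{lemma}\label{lem:conc}
Let $\mathcal E_1$ be the event that all $\psi_{d,t}$ are accurate. Let $\mathcal E_2$ be the event that all $\psi_{d,u,v}$ are accurate and $\|\hat{\tilde F}_i-\tilde F_i\|_\infty\le\eta$ for $i=0,1$. Each event has probability at least $1-\delta$.
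\end{lemma}
\begin{proof}
Each $\hat\mu_s$ is an average of $n=J$ independent variables in $[0,1]$. Given $\tilde P^{(j)}$, so is $\bar\psi_j$, with $n=d$. There are at most $2J^2$ pairs $(d,s)$ with $s\ge1$ and pairs $(d,j)$ in total.

For $\mathcal E_1$, each summand is nondecreasing in $t$. Split the line into at most $J$ intervals on each of which the mean of the average varies by at most $1/J$. On each interval, apply Hoeffding's inequality to the suprema of the summands and to their infima. Since $\eta_n\ge\eta\ge4/J$, the uniform deviation exceeds $\eta_n$ with probability at most
\[
2J\exp\{-2n(3\eta_n/4)^2\}=2J(\delta/2J)^{9/2}.
\]
A union bound over the $2J^2$ pairs gives the claim.

For $\mathcal E_2$, condition on the pooled samples. By Hoeffding's inequality, each of at most $2J^2(J+1)^2$ averages deviates by more than $\eta_n$ with probability at most $2(\delta/2J)^8$. The Dvoretzky-Kiefer-Wolfowitz inequality $\p(\|\hat F-F\|_\infty>\eta)\le2e^{-2J\eta^2}$ \citep{massart} gives the same bound for each pooled sample. These probabilities sum to at most $\delta$.
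\end{proof}

\begin{lemma}\label{lem:tv}
For every integer $b\ge1$ and every $\varepsilon\in[0,1]$,
\[
\TV(P_0^b,Q_\varepsilon^b)\ge\min\Big\{\frac34,\ \frac{\Delta\varepsilon}{8\,\omega(b)}\Big\}.
\]
\end{lemma}
\begin{proof}
Write $f(\theta)=\TV(P_0^b,Q_\theta^b)$ and $h=\omega(b)$. If $h=1/2$, use $f(\varepsilon)\ge\TV(P_0,Q_\varepsilon)=\Delta\varepsilon$. Otherwise $H^2(P_0,Q_h)=1/b$. For $1\le s\le1/h$, convexity gives $H^2(P_0,Q_{sh})\ge s/b$. Therefore
\[
f(sh)\ge1-\{1-H^2(P_0,Q_{sh})/2\}^b\ge1-e^{-s/2}\ge\min\{3/4,s/8\}.
\]

It remains to treat $0<\varepsilon<h$. Replacing each observation, with a fixed probability, by a fresh draw from $P_0$ preserves $P_0$ and shrinks $\theta$. By data processing, $f$ is nondecreasing.

Next, replace each observation with probability $\varepsilon$ by a fresh draw from $P_1$. Doing this $i$ times maps the pair $(P_0,Q_\varepsilon)$ to $(Q_{a_i},Q_{a_{i+1}})$, where $a_i=1-(1-\varepsilon)^i$. Data processing and the triangle inequality give $f(a_m)\le mf(\varepsilon)$. Take $m=\lceil2h/\varepsilon\rceil\le3h/\varepsilon$. Then $a_m\ge1-e^{-2h}\ge h$, so
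\[
f(\varepsilon)\ge\frac{\varepsilon}{3h}(1-e^{-1/2})\ge\frac{\varepsilon}{8h}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:degree}
Let Assumption~\ref{as:size} hold, let $\nu L/k<10^{-6}$, and put $\tau=\min\{1,400\nu\}$. There is an integer $d\le\min\{k,J\}$ with $L/20\le d\le1000L$ and the following property. Let $\mathcal G$ be a fixed set with $\Pi(\mathcal G)\ge w$. Outside an event of probability at most $\delta$, every accurate statistic on $d$ blocks that has $x\ge1/2+\tau/4$ on $\mathcal G$ passes. The block size satisfies $k/(2000L)\le b\le20k/L$.
\end{lemma}
\begin{proof}
Assumption~\ref{as:size} gives $\log(2J/\delta)\le3\log J$.

Suppose first that $20\Lambda\le L$. Then $J\ge2^{60}$ and $\tau=400\Lambda^2/L^2$. Take $d=\lceil L/20\rceil$ and $y=\Lambda/(2d)\le1/2$. We have
\[
d\,10^d\eta\le e^{3d}\eta\le e^3J^{3/20}\cdot3J^{-1/4}\le1,\qquad w\cosh^2(dy)\ge we^\Lambda/4=2 .
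\]
Also $\cosh^2y\le1+2y^2\le1+\tau/2$. So Lemma~\ref{lem:test}(c) applies.

Suppose next that $20\Lambda>L$. Then $\tau=1$ and $k>2500L$, so $L=\log J$. Take $d=\lfloor1000L\rfloor\le\min\{k,J\}$, for which $\eta_d<1/8$. The probability that no annotator lies in $\mathcal G$ is at most $e^{-wJ}\le\delta$. An annotator in $\mathcal G$ has $\bar\psi_j\ge3/4-\eta_d>1/2+\eta_d$.

The bounds on $b$ follow from $k/(2d)\le b\le k/d$.
\end{proof}

\begin{lemma}\label{lem:mono}
Under Assumption~\ref{as:score}, $F_1\le F_0+\kappa$ and $\|F_0-F_1\|_\infty\ge\Delta-\kappa$. Moreover, for all $\theta$ and $b$ there is a nonincreasing block statistic $\psi^\circ$ with
\[
P_0^b\psi^\circ-Q_\theta^b\psi^\circ\ge\TV(P_0^b,Q_\theta^b)-b\kappa .
\]
\end{lemma}
\begin{proof}
Consider the density with respect to $P_0$ of the absolutely continuous part of $P_1$, and let $\ell$ be its quantile function under $P_0$. By the Neyman-Pearson lemma, $F^*(z):=\beta(1-z)=\int_0^z\ell$ for $z\in[0,1)$. Setting $F^*(1)=1$ makes $F^*$ a distribution function on $[0,1]$.

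The variable $Z=F_0(\hat T)$ is uniform under $P_0$. For $z\in(0,1)$, we have $P_1(Z<z)\le F_1(t_{1-z})\le F^*(z)+\kappa$. Hence $P_1(Z\le z)\le F^*(z)+\kappa$ on $[0,1]$. Since $F^*(z)\le z$, this gives $F_1\le F_0+\kappa$. The second claim follows from $\Delta=\sup_{0<a<1}\{1-a-\beta(a)\}$.

Let $\psi^\circ$ be the indicator that all $Z_i<1$ and $\prod_{i\le b}(1-\theta+\theta\ell(Z_i))\le1$. It is nonincreasing in the scores. If $Z$ had distribution function $F^*$ under $P_1$, the difference of means would equal
\[
P_0^b\Big(1-\prod_{i\le b}(1-\theta+\theta\ell(Z_i))\Big)_+=\TV(P_0^b,Q_\theta^b).
\]
By (F3), the actual difference is smaller by at most $b\kappa$.
\end{proof}

\begin{lemma}\label{lem:two}
Let Assumption~\ref{as:ccn} hold with i.i.d.\ $\theta_j\sim G$. Let $G'$ be a distribution on $[\varepsilon,1]$, $\varepsilon\ge0$, with the same mean as $G$. Put $\xi=J\cdot\TV(\int Q_\theta^k\,dG,\int Q_\theta^k\,dG')$. Every valid procedure satisfies $Q_\varepsilon\check\phi\le\alpha$ with probability at least $1-\delta-\xi$. Every lower confidence bound as in Theorem~\ref{thm:rate}(b) satisfies $\check M\le M-\varepsilon/\gamma$ with probability at least $1-\delta-\xi$.
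\end{lemma}
\begin{proof}
Note that $\varepsilon\le1-m_0<1$. Consider a second model with true classes $(Q_\varepsilon,P_1)$ and pooled levels $m_i'=m_i/(1-\varepsilon)$. Give its annotators the levels $(\theta-\varepsilon)/(1-\varepsilon)$, with $\theta\sim G'$ independently. This model satisfies Assumption~\ref{as:ccn}, and it has $M'=M-\varepsilon/\gamma$. Its pooled distributions are still $\tilde P_0$ and $\tilde P_1$, and its batches have law $\int Q_\theta^k\,dG'$. The two laws of the data therefore differ by at most $\xi$ in total variation. Each stated event has probability at least $1-\delta$ in the second model.
\end{proof}

\begin{lemma}\label{lem:match}
Let $w\in(0,1)$, $h\in(0,1]$ and $d\ge1$. Put $\lambda=\artanh\sqrt{1-w}$ and $\varepsilon=h\tanh^2(\lambda/d)$. There are distributions $G$ on $[0,h]$ and $G'$ on $[\varepsilon,h]$ with the same moments up to order $d$, such that $G(\{0\})=w$ and $G'(\{\varepsilon\})\ge w$.
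\end{lemma}
\begin{proof}
For $0\le i\le d$, let
\[
s_i=\frac{h+\varepsilon}2-\frac{h-\varepsilon}2\cos\frac{i\pi}d,\qquad a_i=\prod_{l\ne i}\frac{s_l}{s_l-s_i}.
\]
Lagrange interpolation gives $f(0)=\sum_ia_if(s_i)$ for all polynomials $f$ of degree at most $d$. The sign of $a_i$ is $(-1)^i$, and $a_0\ge1$. Taking $f=1$ gives $\sum_ia_i=1$. Taking $f(\theta)=\mathsf T_d\big(\frac{h+\varepsilon-2\theta}{h-\varepsilon}\big)$, for which $f(s_i)=(-1)^i$, gives
\[
\sum_i|a_i|=\mathsf T_d(\cosh(2\lambda/d))=\cosh2\lambda .
\]
So the positive $a_i$ sum to $\cosh^2\lambda=1/w$. Let $G'$ put mass $wa_i$ at $s_i$ for even $i$. Let $G$ put mass $w$ at $0$ and mass $w|a_i|$ at $s_i$ for odd $i$.
\end{proof}

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Define $W$ like $\hat W$, with $\mu_s$ in place of $\hat\mu_s$. The entries differ by at most $3\eta$, so $\|\hat W-W\|_{\mathrm{op}}\le3d\eta$. Identifying a polynomial with its coefficient vector, we have
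\[
q^\top Wq=\int(2x-1)x^\sigma q(x)^2\,d\Pi .
\]
This proves (b). In (a), $W$ is negative semidefinite and every $\bar\psi_j$ is at most $1/2+\eta_d$, so neither rule in \eqref{eq:pass} applies.

For (c), parity allows us to write $\mathsf U_{d-1}(\sqrt{2x})=x^{\sigma/2}q(x)$ with $\deg q=r-1$. Let $N_n$ be the sum of the absolute coefficients of $z\mapsto\mathsf U_n(\sqrt2z)$. Then $N_0=1$, $N_1=2\sqrt2$ and $N_{n+1}\le2\sqrt2N_n+N_{n-1}$. By induction $N_n\le10^{n/2}$, so $\|q\|^2\le10^{d-1}$. The identity $(z^2-1)\mathsf U_{d-1}(z)^2=\mathsf T_d(z)^2-1$ gives
\[
q^\top Wq=\int\mathsf T_d(\sqrt{2x})^2\,d\Pi-1\ge w\cosh^2(dy)-1\ge d\,10^d\eta .
\]
Now apply (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
(a) Work on $\mathcal E_1$, and let $F_0(t)<1-\alpha$. By Assumption~\ref{as:cons}, every annotator's block count $S_t$ is binomial with success probability at least $\alpha$. Hence $\psi_{d,t}$ has $x\le1/2$, and by Lemma~\ref{lem:test}(a) it does not pass. It follows that $\hat t\ge t_\alpha$ and $R_0(\hat\phi)\le\alpha$.

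(b) Work on $\mathcal E_2$, and assume that the algorithm does not stop in Step~1. We have $\hat A_u^-\le A_u\le\hat A_u^+$ for all $u$. Since $\|\Gamma\|_\infty\le\gamma$, we also have $V\ge1/\gamma\ge M$. By \eqref{eq:line}, each annotator has score distribution function $A_s$ for some $s\in[-V,M]$.

Let $u\in\mathcal U$ with $u\ge M$. As $A_s$ is affine in $s$, we get $A_s\le\min\{1,\max(A_{-V},A_u)\}\le B_u$. By (F3), $\psi_{d,u,v}$ has $x\le1/2$, so it does not pass. Thus $M^\#\le M\le V$. Consequently $F_0=A_M\ge\min(\hat A^-_{M^\#},\hat A^-_V)$, which gives $\hat t^\#\ge t_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(a) The measure $Q_\theta^k$ is a polynomial of degree $k$ in $\theta$. So Lemma~\ref{lem:two} applies with $G'=G_r$, $\varepsilon=\theta_*$ and $\xi=0$.

(b) Note that $\theta_*\le1-m_0<1$. Put $\alpha'=\alpha-K_1\eta$, with $K_1$ chosen below. By enlarging $K$, we may assume that $J\ge k$, $\alpha'\ge\alpha/2$ and $\kappa\le(1-\theta_*)\alpha\Delta/4$, since otherwise the claim is trivial. Let $t$ be the smallest solution of $Q_{\theta_*}(\hat T>t)=\alpha'$. We first show that
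\begin{equation}\label{eq:thr}
F_1(t)\le\beta_{\theta_*}(\alpha')+\kappa .
\end{equation}
If $\theta_*=0$, this is the definition of $\kappa$. Otherwise, take any $\phi$ with $Q_{\theta_*}\phi\le\alpha'$ and $R_1(\phi)<F_1(t)$. Then $R_0(\phi)<1-F_0(t)$. For $a$ strictly between these two numbers, $t_a>t$. Hence $F_1(t)\le\beta(a)+\kappa\le R_1(\phi)+\kappa$, which proves \eqref{eq:thr}.

By \eqref{eq:thr} and (F1) for the pair $(Q_{\theta_*},P_1)$,
\[
(1-\theta_*)(F_0-F_1)(t)=1-F_1(t)-\alpha'\ge\alpha'(1-\theta_*)\Delta-\kappa .
\]
Therefore $(F_0-F_1)(t)\ge\alpha\Delta/4$.

Take $d=k$, so that $b=1$ and $\sigma=0$. The mean of $\psi_{k,t}$ under $Q_\theta$ is $x_\theta=Q_\theta(\hat T\le t)/(2-2\alpha)$. It is affine in $\theta$, with slope at least $\alpha\Delta/8$ in absolute value, and $2x_{\theta_*}-1\ge K_1\eta$. Let $q(x)=\prod_s(x-x_s)$, where $s$ runs over the atoms of $G_r$ other than $\theta_*$. Then $\|q\|^2\le4^{r-1}$. The quadrature is exact up to degree $2r-1$, so
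\[
\int(2x_\theta-1)q(x_\theta)^2\,dG\ge K_1\eta\;G_r(\{\theta_*\})\prod_s\{(s-\theta_*)\alpha\Delta/8\}^2 .
\]
Choose $K_1$ so that the right side equals $7k4^{r-1}\eta$. On $\mathcal E_1$, Lemma~\ref{lem:test}(b) gives $\hat t\le t$. The claim follows from \eqref{eq:thr} and (F2).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
Let $k>k^*$, and put $y=\artanh\sqrt\alpha$. For $\psi_{k,t}$, a clean annotator has $2x=1/(1-\alpha)=\cosh^2y$. Moreover $w\cosh^2(ky)>w\cosh^2\lambda=1$. For large $J$, Lemma~\ref{lem:test}(c) gives $\hat t\le t$ on $\mathcal E_1$, so $R_1(\hat\phi)=0$.

Let $k<k^*$. Apply Lemma~\ref{lem:match} with $h=1$ and $d=k$, and set $m_1=0$. Then $\varepsilon=\tanh^2(\lambda/k)>\alpha$, and Lemma~\ref{lem:two} applies with $\xi=0$. Finally, $Q_\varepsilon\check\phi\le\alpha$ implies $P_1\check\phi\le\alpha/\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg1}]
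We may assume that $p=\alpha-\varepsilon\ge0$. For large $C$ this forces $\nu L/k<10^{-6}$. Take $d$, $b$ and $\tau$ from Lemma~\ref{lem:degree}.

We apply Lemma~\ref{lem:tv} to the Bernoulli distributions with means $p$ and $1$. Their distance is $1-p\ge1/2$, and their mixture with mean $\alpha$ has weight at least $\varepsilon$. For this pair, the squared Hellinger distance at weight $\theta$ is at least $(\sqrt{p+\theta/2}-\sqrt p)^2$. Its detection limit at $b$ is therefore at most
\[
4\sqrt{\alpha/b}+2/b\le4000\big(\sqrt{\alpha L/k}+L/k\big).
\]
For large $C$ we conclude that $\TV(\mathrm{Bin}(b,p),\mathrm{Bin}(b,\alpha))\ge3\tau/4$.

By the Neyman-Pearson lemma, $\psi_{d,t}$ is the most powerful test of level $1/2$ of $\mathrm{Bin}(b,\alpha)$ against $\mathrm{Bin}(b,p)$. By (F1), its power is at least $1/2+3\tau/8$. The power only increases as $p$ decreases. So Lemma~\ref{lem:degree} applies on $\mathcal E_1$ with $\mathcal G=\{\tilde P:\tilde P(\hat T>t)\le p\}$, and $\hat t\le t$.

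The last assertion is trivial if $\varepsilon\ge\alpha$. Otherwise take $t=t_{\alpha-\varepsilon}$ and use (F2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
Work on $\mathcal E_2$, where $0\le M^\#\le M\le V$ and $V\ge1$. If $\nu L/k\ge10^{-6}$, both bounds are trivial by (F4), because $\gamma M\le1$. Otherwise take $d$, $b$ and $\tau$ from Lemma~\ref{lem:degree}. Put $\zeta=(\eta/\gamma+\kappa)/\Delta\le c/k^2$.

\emph{Step 1: the envelopes are tight.} By Lemma~\ref{lem:mono},
\[
\|\hat\Gamma\|_\infty-2\eta\ge\gamma(\Delta-\kappa)-4\eta\ge\gamma\Delta/2 .
\]
So the algorithm does not stop in Step~1, and $V\le2/(\gamma\Delta)$. For $|u|\le V$ we have $|\hat A_u^\pm-A_u|\le6V\eta\le12\eta/(\gamma\Delta)$. Lemma~\ref{lem:mono} also gives $\Gamma\ge-\gamma\kappa$, so $A_u\le A_{u'}+4\kappa/\Delta$ whenever $-V\le u\le u'\le V$. For $u\in\mathcal U\cap[0,M]$, $A_u$ is a distribution function by \eqref{eq:line}. Hence
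\begin{equation}\label{eq:env}
A_u\le B_u\le A_u+12\zeta,\qquad\min(\hat A_u^-,\hat A_V^-)\ge A_u-12\zeta .
\end{equation}
The grid spacing satisfies $\gamma V/J\le\zeta$.

\emph{Step 2: a value close to $M$ passes.} Let $\varepsilon=C_1\rho/\Delta$ for a large universal $C_1$. We claim that $\gamma(M-M^\#)\le\varepsilon+\zeta$. This is clear if $\gamma M\le\varepsilon$. Otherwise, let $u$ be the largest grid point with $\theta:=\gamma(M-u)\ge\varepsilon$, so that $\theta\le\varepsilon+\zeta$. Let $v$ be the largest grid point not exceeding $M$. By \eqref{eq:line} and \eqref{eq:env}, $B_u$ is within $12\zeta$ of the score distribution function under $Q_\theta$, and $B_v$ is within $13\zeta$ of $F_0$.

By (F4), $\omega(b)\le2000\,\omega(k/L)$. For large $C_1$, Lemma~\ref{lem:tv} therefore gives $\TV(P_0^b,Q_\theta^b)\ge3\tau/4$. Take $\psi^\circ$ from Lemma~\ref{lem:mono}, extended to $-\infty$ by $F_0(-\infty)=0$. The statistic $(1+\psi^\circ-B_u^b\psi^\circ)/2$ is feasible in Step~3 of the algorithm. By (F3) and $\kappa\le\zeta$,
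\[
B_v^b\psi_{d,u,v}\ge\tfrac12+\tfrac12\big(B_v^b\psi^\circ-B_u^b\psi^\circ\big)\ge\tfrac12+\tfrac38\tau-13b\zeta .
\]
Using (F3) again, a clean annotator has $x\ge1/2+3\tau/8-26b\zeta$. Now $b\le20k/L$ and $\tau\ge1/L^2$ give $b\zeta\le20c\tau$. For small $c$, this shows that $x\ge1/2+\tau/4$. By Lemma~\ref{lem:degree} with $\mathcal G=\{P_0\}$, the statistic $\psi_{d,u,v}$ passes outside a further event of probability $\delta$. Thus $M^\#\ge u$, which proves the claim. Since $\zeta\le2c\rho$ by (F4), the first bound of the theorem follows.

\emph{Step 3: the type II error.} By \eqref{eq:line} and \eqref{eq:env}, $\min(\hat A^-_{M^\#},\hat A^-_V)\ge F_0-\varepsilon-13\zeta$. If $a=\alpha-\varepsilon-13\zeta$ is positive, then $\hat t^\#\le t_a$, and (F2) gives
\[
R_1(\hat\phi^\#)\le\beta(a)+\kappa\le\beta(\alpha)+(\varepsilon+14\zeta)/\alpha .
\]
If $a\le0$, the final bound is at least $1$ and holds trivially. This proves the second bound.
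\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
Apply Lemma~\ref{lem:match} with $h=\omega(k/L)$ and $d=\lceil45L\rceil$. Draw the $\theta_j$ independently from $G$, and set $m_1=0$. Then $\gamma=m_0\ge1/2$. For $w\le1/2$ we have $\lambda\ge\frac12\log(1/w)\ge\Lambda/8$. Therefore $\varepsilon=h\tanh^2(\lambda/d)\ge c\rho$.

We bound the quantity $\xi$ in Lemma~\ref{lem:two}. If $L=k$, then $d\ge k$ and $\xi=0$. Suppose that $L=\log J$, and put $g=dP_0/dQ_h-1$. We have $Q_hg=0$. Since $dP_0/dQ_h\le2$,
\[
Q_hg^2\le(1+\sqrt2)^2H^2(P_0,Q_h)\le6L/k .
\]
For $\theta\in[0,h]$, $dQ_\theta/dQ_h=1+(1-\theta/h)g$. Hence
\[
\frac{dQ_\theta^k}{dQ_h^k}=\sum_{s=0}^k(1-\theta/h)^s\,e_s,
\]
where $e_s$ is the elementary symmetric polynomial of degree $s$ in $g(X_1),\dots,g(X_k)$. The $e_s$ are orthogonal in $L^2(Q_h^k)$, with squared norms $\binom ks(Q_hg^2)^s\le(6eL/s)^s$. The integral $\int(1-\theta/h)^s\,d(G-G')$ vanishes for $s\le d$ and is at most $1$ in absolute value for all $s$. By the Cauchy-Schwarz inequality,
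\[
4\,\TV\Big(\int Q_\theta^k\,dG,\int Q_\theta^k\,dG'\Big)^2\le\sum_{s>d}(6eL/s)^s\le\sum_{s>d}e^{-s}\le J^{-45}.
\]
Thus $\xi\le1/J$. Lemma~\ref{lem:two} gives the assertion on $\check M$. It also gives $Q_\varepsilon\check\phi\le\alpha$ with probability at least $1-\delta-1/J$.

Finally, let $a=\alpha(1-\Delta\varepsilon/2)\ge\alpha/2$. If a classifier has $R_1(\phi)<\beta(a)$, then $P_0\phi>a$, and $P_1\phi>a(1+\Delta)$ by (F1). These imply $Q_\varepsilon\phi>a+\varepsilon a\Delta\ge\alpha$. So $Q_\varepsilon\check\phi\le\alpha$ forces $R_1(\check\phi)\ge\beta(a)$. Since $\beta$ is convex and $\beta(1)=0$,
\[
\beta(a)\ge\frac{1-a}{1-\alpha}\,\beta(\alpha)\ge\beta(\alpha)+\tfrac12\alpha\Delta\beta(\alpha)\,\varepsilon .\qedhere
\]
\end{proof}

\end{document}
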